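\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ConvD}{\overset{d}{\longrightarrow}}
\newcommand{\ConvP}{\overset{P}{\longrightarrow}}
\numberwithin{equation}{section}

\begin{document}

\title{On a short proof of the robustness of smoothed periodograms
to small trends in continuous-time models with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the effect of a small deterministic trend on the
smoothed periodogram of a continuous-time stationary process.
Ginovyan and Sahakyan (arXiv:1601.07141, 2016) proved that the effect is
negligible on the scale of the central limit theorem. We derive their
theorem, in its full range of parameters, from one mean square bound
that covers short, intermediate and long memory together. The bound
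involves only $L^1$ and $L^2$ norms, and rests on the Cauchy--Schwarz
inequality.
\vskip2mm
\noindent
{\bf Keywords.} Small trend; robustness; smoothed periodogram;
long memory; convolution inequality.
\end{abstract}

\section{Introduction}
\label{INT}

Frequency domain methods of estimation are usually justified for
centered stationary processes (see, e.g., Avram et al.\ \cite{ALS},
Taniguchi and Kakizawa \cite{TK}). Detrending, however, is seldom exact,
and what one observes is
\begin{equation}\label{model}
X(t)=Y(t)+M(t),\qquad 0\le t\le T,
\end{equation}
with $Y$ centered and stationary, and $M$ a non-random remainder that
decays at infinity. The problem is to decide when $M$ may be ignored.

For estimators built from the smoothed periodogram, this problem was
studied in discrete time by Heyde and Dai \cite{HD}, and in continuous
time by Ginovyan and Sahakyan \cite{GS}. Tapered data are discussed in
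Section 6 of the survey \cite{GS2}. Our purpose is to give a simpler
proof of the main result of \cite{GS}.

The proof in \cite{GS} is based on pointwise estimates of convolutions.
The convolution of the trend with the smoothing kernel is bounded by
cutting the integral into five ranges. Under long memory the outcome is
convolved with the covariance function and bounded pointwise again,
after which three parameter regimes are treated.

We show that these pointwise decay estimates can be omitted altogether.
Both terms produced by the trend are controlled by the $L^2$ norm of one
and the same convolution. That norm is at most the $L^1$ norm of either
factor times the $L^2$ norm of the other, and these two crude bounds
already cover every case of the theorem. The memory of $Y$ enters
through a single number, and the only integral to be estimated
explicitly is $\int_0^T(1+t)^{-\kappa}dt$.

From \cite{GS} we keep the starting point: the decomposition
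(\ref{dec}) into a deterministic and a mixed term, and the use of the
second moment of the latter. The inequalities (\ref{schur}) and
(\ref{young}) are classical, being the simplest cases of Schur's test
and of Young's inequality; their one-line proofs are included.
Inequalities of Young type are a familiar tool for quadratic functionals
of stationary processes (see, e.g., Avram et al.\ \cite{ALS}, Bai et
al.\ \cite{BGT}).

Below, $C$ stands for positive constants, not necessarily equal, that do
not depend on $T$, $s$ or $t$. We write $x_+:=\max\{x,0\}$, and
$\|\cdot\|_p$ is the norm of $L^p(\R)$.

Section \ref{MOD} fixes the model, Section \ref{RES} states the theorem,
and Section \ref{PRF} gives the proof.

\section{The model: stationary processes with memory}
\label{MOD}

Throughout, $\{Y(t),\,t\in\R\}$ is a real second-order stationary
process with mean zero, spectral density $f$ and covariance function
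$$
r(t)=E[Y(t)Y(0)]=\int_\R e^{i\lambda t}f(\lambda)\,d\lambda .
$$
The function $r$ is even and bounded. As usual we work with a measurable
version of $Y$; its paths are almost surely locally integrable.

In the terminology of \cite{GS}, a process with $r\in L^1(\R)$ has
{\sl short memory (SM)} if $\int_\R r(t)dt\ne0$, and {\sl intermediate
memory (IM)} otherwise. A process with $r\notin L^1(\R)$ has
{\sl long memory (LM)}. The only characteristic of the memory that we
need is
$$
R_T:=\int_{-T}^T|r(t)|\,dt .
$$

\section{The approach and results}
\label{RES}

For $Z=X$ or $Z=Y$, consider the periodogram
$$
I_{T,Z}(\lambda):=\frac1{2\pi T}
\left|\int_0^Te^{i\lambda t}Z(t)\,dt\right|^2 .
$$
If $f=f(\lambda,\theta)$ depends on an unknown parameter, Whittle's
estimator and its relatives are obtained by solving
$\int_\R g(\lambda,\theta)[I_{T,Z}(\lambda)-f(\lambda,\theta)]d\lambda=0$
for a suitable smoothing function $g$. We fix $\theta$ and drop it from
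the notation. The function $g$ is assumed to be real, even and
integrable (a vector-valued $g$ is treated coordinatewise), so that its
Fourier transform
$$
a(t):=\int_\R e^{i\lambda t}g(\lambda)\,d\lambda
$$
is real, even and bounded. The large sample theory of such estimators
starts from two limit relations, as $T\to\infty$:
\begin{gather}
\int_\R g(\lambda)I_{T,Z}(\lambda)\,d\lambda\ConvP
\int_\R g(\lambda)f(\lambda)\,d\lambda,\label{lln}\\
T^{1/2}\int_\R g(\lambda)[I_{T,Z}(\lambda)-f(\lambda)]\,d\lambda
\ConvD N(0,\sigma^2).\label{clt}
\end{gather}
The value of $\sigma^2$, which is specified in \cite{GS}, plays no role
here. The following is Theorem 3.1 of \cite{GS}.

\begin{thm}\label{th1}
Let $M$ be locally integrable, and assume that for $t\ne0$
\begin{equation}\label{hyp}
|M(t)|\le C|t|^{-\beta},\quad |a(t)|\le C|t|^{-\gamma},
\quad\text{where }\ \beta>\tfrac14,\ \ \gamma>0,\ \
2\beta+\gamma>\tfrac32 .
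\end{equation}
Assume also one of the following:
\begin{itemize}
\item[(i)] (SM or IM) $r\in L^1(\R)$ and $\beta+\gamma>1$;
\item[(ii)] (LM) $|r(t)|\le C|t|^{-\alpha}$ for $t\neq0$, where
$0<\alpha\le1$ and $\alpha+\gamma\ge3/2$; if $\beta<1<\gamma$, then in
addition $\alpha+2\beta>1$.
\end{itemize}
Then
\begin{equation}\label{main}
T^{1/2}\int_\R g(\lambda)[I_{T,X}(\lambda)-I_{T,Y}(\lambda)]\,d\lambda
\longrightarrow0\quad\text{as }T\to\infty
\end{equation}
in mean square, and therefore in probability. Consequently, if
(\ref{lln}) and (\ref{clt}) hold for $Z=Y$, they hold for $Z=X$ with the
same $\sigma^2$.
\end{thm}

\begin{rem}
When $\gamma>1/2$, the two conditions in (ii) that link $\alpha$ to
$\beta$ and $\gamma$ serve only to give
$\alpha>(1-2\beta)_++2(1-\gamma)_+$, so this inequality can replace
them. It is strictly weaker: it allows, for instance,
$\alpha=\beta=1/2$, $\gamma=4/5$.
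\end{rem}

\begin{rem}
The estimates below depend only on upper bounds for $|M(t)|$, $|a(t)|$
and $|E[Y(s)Y(t)]|$. Hence (\ref{main}) is also true if the data are
multiplied by $h(t/T)$, where $h$ is a bounded real measurable taper.
With sums in place of integrals over time, the proof applies to
discrete-time processes as well.
\end{rem}

\section{Proof of the main result}
\label{PRF}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $T\ge2$, and put $\nu(s):=\int_0^Ta(s-t)M(t)\,dt$. By Fubini's
theorem,
$$
2\pi T\int_\R g(\lambda)I_{T,Z}(\lambda)\,d\lambda
=\int_0^T\!\!\int_0^T a(s-t)Z(s)Z(t)\,dt\,ds .
$$
Since $a$ is even, (\ref{model}) gives
\begin{equation}\label{dec}
S_T:=2\pi T\int_\R g\,[I_{T,X}-I_{T,Y}]\,d\lambda
=\int_0^TM(s)\nu(s)\,ds+2\int_0^TY(s)\nu(s)\,ds .
\end{equation}
Relation (\ref{main}) says that $(ES_T^2)^{1/2}=o(T^{1/2})$. Define
$$
u(t):=(1+|t|)^{-\beta}\,\mathbf 1_{[0,T]}(t),\qquad
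v(t):=(1+|t|)^{-\gamma}\,\mathbf 1_{[-T,T]}(t).
$$
We deduce (\ref{main}) from the bound
\begin{equation}\label{key}
(ES_T^2)^{1/2}\le C\bigl(\|u\|_2+R_T^{1/2}\bigr)
\min\bigl\{\|u\|_1\|v\|_2,\ \|u\|_2\|v\|_1\bigr\}.
\end{equation}

{\sl Proof of} (\ref{key}). Although $M$ may be unbounded near the
origin, we have
\begin{equation}\label{maj}
\int_0^Tv(s-t)|M(t)|\,dt\le C\int_0^Tv(s-t)u(t)\,dt=C\,(u*v)(s),
\qquad 0\le s\le T.
\end{equation}
Indeed, $|M|\le Cu$ on $[1,T]$. For $t\in[0,1]$ the ratio $v(s-t)/v(s)$
lies between $2^{-\gamma}$ and $2^\gamma$, so $[0,1]$ contributes at most
$2^\gamma v(s)\int_0^1|M(t)|dt$ to the first integral and at least
$2^{-\beta-\gamma}v(s)$ to the second.

As $a$ is bounded, (\ref{hyp}) gives $|a|\le Cv$ on $[-T,T]$. Thus
$|\nu|\le C\,u*v$ on $[0,T]$, by (\ref{maj}). Inserting this bound,
applying (\ref{maj}) to the integral in $s$, and using the
Cauchy--Schwarz inequality, we get
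\begin{equation}\label{det}
\begin{split}
\left|\int_0^TM(s)\nu(s)\,ds\right|
&\le C\int_0^Tu(t)\int_0^Tv(t-s)|M(s)|\,ds\,dt\\
&\le C\int_0^Tu(t)\,(u*v)(t)\,dt\le C\|u\|_2\,\|u*v\|_2 .
\end{split}
\end{equation}
For the mixed term, the inequality
$2|\nu(s)\nu(t)|\le\nu^2(s)+\nu^2(t)$ yields
\begin{equation}\label{schur}
\begin{split}
E\left(\int_0^TY(s)\nu(s)\,ds\right)^2
&=\int_0^T\!\!\int_0^Tr(s-t)\nu(s)\nu(t)\,dt\,ds\\
&\le R_T\int_0^T\nu^2(s)\,ds\le CR_T\|u*v\|_2^2 .
\end{split}
\end{equation}
Finally, $(u*v)^2\le\|u\|_1\,(u*v^2)$ by the Cauchy--Schwarz inequality.
Integrating, and doing the same with $u$ and $v$ interchanged, we find
\begin{equation}\label{young}
\|u*v\|_2\le\min\bigl\{\|u\|_1\|v\|_2,\ \|u\|_2\|v\|_1\bigr\}.
\end{equation}
Now (\ref{key}) follows from (\ref{dec}) and (\ref{det})--(\ref{young}).

\medskip
{\sl Proof of} (\ref{main}). It remains to count powers of $T$ in
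(\ref{key}). Write $A\lesssim B$ if $A\le CB(\log T)^C$ for all $T\ge2$.
For any $\kappa>0$,
$$
\int_0^T\frac{dt}{(1+t)^{\kappa}}
\le(1+T)^{(1-\kappa)_+}\int_0^T\frac{dt}{1+t}
\lesssim T^{(1-\kappa)_+}.
$$
Set $\alpha:=1$ under (i). Since $r$ is bounded, under either assumption
we have
$$
R_T\lesssim T^{1-\alpha},\qquad
\|u\|_p\lesssim T^{(1/p-\beta)_+},\qquad
\|v\|_p\lesssim T^{(1/p-\gamma)_+}\qquad(p=1,2).
$$

{\bf Case 1: $\gamma\le1/2$.} Here $\beta>1/2$ by (\ref{hyp}). Also
$\alpha=1$ and $\beta+\gamma>1$: this is given under (i), while (ii)
forces $\alpha=1$ and $\gamma=1/2$. Taking the first entry of the
minimum in (\ref{key}), we obtain
$$
(ES_T^2)^{1/2}\lesssim T^{(1-\beta)_++1/2-\gamma},
$$
and the exponent is less than $1/2$ because $(1-\beta)_+<\gamma$.

{\bf Case 2: $\gamma>1/2$.} Put $b:=(1-2\beta)_+$ and $c:=(1-\gamma)_+$.
The second entry of the minimum gives
$$
(ES_T^2)^{1/2}\lesssim T^{b+c}+T^{(1-\alpha+b+2c)/2}.
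$$
The first exponent is
$b+c=\max\{0,\,1-2\beta,\,1-\gamma,\,2-2\beta-\gamma\}$, which is less
than $1/2$ by (\ref{hyp}) and $\gamma>1/2$. The second is less than
$1/2$ because $b+2c<\alpha$:
\begin{align*}
b+2c&\le2(b+c)<1=\alpha &&\text{under (i)},\\
b+2c&<1/2+c=3/2-\gamma\le\alpha &&\text{under (ii), if }\gamma\le1,\\
b+2c&=(1-2\beta)_+<\alpha &&\text{under (ii), if }\gamma>1.
\end{align*}
The last line uses $\alpha>0$ if $\beta\ge1/2$, and $\alpha+2\beta>1$ if
$\beta<1/2$.

In both cases $(ES_T^2)^{1/2}=o(T^{1/2})$, which is (\ref{main}). By
Slutsky's lemma, (\ref{lln}) and (\ref{clt}) then pass from $Z=Y$ to
$Z=X$.
\end{proof}

\end{document}
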